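# The Quadratic Barrier for Clique Listing in the Low-Bandwidth Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph with $n$ nodes and maximum degree $d$ is known in advance, and some of its edges are colored red at run time. Each node is a computer that sends and receives one $O(\log n)$-bit message per round. In $O(d^2)$ rounds every node can learn its whole neighborhood, and with it all red cliques that contain it. Sparse matrix multiplication beats this quadratic bound for counting triangles. We ask whether the bound can be beaten for listing cliques of every fixed size.

It cannot. We construct a (very large) constant $k_0$ such that, for all fixed $k\ge k_0$ and $\varepsilon>0$, listing the red $k$-cliques takes $\Omega(d^{2-\varepsilon}/\log n)$ rounds, provided that $d$ is large and $d^2\le n\le 2^d$. The bound is unconditional, holds for randomized algorithms, and allows any computer to report any clique. The same graphs require $\Omega(d^{1-\varepsilon}/\log n)$ rounds in CONGEST, nearly matching the trivial $O(d)$. In contrast, we list $4$-cliques in $O(d^{24/13}\log^2 n)$ rounds of the supported low-bandwidth model.

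## 1 Introduction

Gupta, Hirvonen, Korhonen, Studený, and Suomela [5] broke the quadratic barrier for sparse matrix multiplication by a graph-theoretic argument. A graph of maximum degree $d$ either has far fewer than $d^2n$ triangles, or it contains clusters in which many triangles can be processed together.

Larger cliques look even more clustered than triangles. On dense graphs, where $d=\Theta(n)$, they can be listed in $O(d^{2-2/k})$ rounds [3]. It is therefore natural to expect an exponent below $2$ for every fixed clique size $k$. We show that this is false: from some constant $k$ onward, the exponent is *exactly* $2$.

### 1.1 Setting: cliques in a known sparse graph

The *support* is a graph with $n$ nodes and maximum degree at most $d$. An input colors each edge red or blue. In *$k$-clique listing*, each computer outputs a list, and the union of the lists must be exactly the set of $k$-cliques whose edges are all red. A computer may report cliques to which it does not belong. A randomized algorithm must succeed with probability at least $2/3$ on every input.

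### 1.2 Supported models

Each node is a computer with unlimited local computation. It knows the entire support and the colors of its incident edges.

In the *supported low-bandwidth model*, a computer sends one $O(\log n)$-bit message per round, to any destination, and receives one. In *supported CONGEST*, it exchanges one such message with each neighbor in the support. The latter model can simulate ordinary CONGEST on the red graph, so its lower bounds also apply there.

### 1.3 Contributions and prior work

For supported sparse matrix multiplication over semirings, and hence for triangle counting, the exponent of $d$ has fallen from $2$ to $1.927$ [5], then to $1.867$ [6], and recently to $3/2$ [7].

Clique listing is well understood as a function of $n$. For $k\ge4$, its CONGEST complexity is $\tilde\Theta(n^{1-2/k})$ [2, 4]. In terms of the degree, the lower bound of [4] gives $\tilde\Omega(d^{1-2/k})$ CONGEST rounds and $\tilde\Omega(d^{2-2/k})$ low-bandwidth rounds. This leaves a polynomial gap to the trivial algorithm for every fixed $k$. A near-linear CONGEST bound is known for triangles if they must be reported by their own nodes [9]. We close the polynomial gap for large $k$ without any such restriction.

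**Theorem 1.** *There is a constant $k_0$ with the following property. Fix $k\ge k_0$ and $0<\varepsilon<1$. For all sufficiently large $d$ and all $d^2\le n\le 2^d$, there is a support on which $k$-clique listing requires $\Omega(d^{2-\varepsilon}/\log n)$ rounds in the supported low-bandwidth model and $\Omega(d^{1-\varepsilon}/\log n)$ rounds in supported CONGEST, even with randomization.*

The reason is that large cliques need not cluster.

**Theorem 2.** *For every $k\ge k_0$ and $\varepsilon>0$ there is $\delta>0$ such that the following holds for all sufficiently large $d$. There is a graph with $n_0\le d^2$ nodes and maximum degree at most $d$, and a probability distribution on its $k$-cliques, such that any set of at most $d^{2-\varepsilon}$ edges contains cliques of total probability at most $d^{-\delta}/n_0$.*

Our constant $k_0$ is enormous, and we have not tried to reduce it. It must exceed $4$:

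**Theorem 3.** *There is a deterministic algorithm that lists $4$-cliques in $O(d^{24/13}\log^2 n)$ rounds in the supported low-bandwidth model.*

The new ingredient is the construction behind Theorem 2. Its analysis uses list recovery of random codes, in the sense of [8], and a uniformization argument in the style of [1]. The passage from Theorem 2 to Theorem 1 follows the information-theoretic method of [4, 9, 10].

### 1.4 Open questions

1. What is the smallest $k$ for which the listing exponent is $2$?
2. What is the exponent for $k=4$?
3. Can cliques of every fixed size be *counted* in subquadratically many rounds? Our lower bound concerns listing only.

## 2 Proof overview and key ideas

### 2.1 Roles and symbols

Our graph has one part for each of constantly many *roles*. A role $v$ has a set $X_v$ of $r$ *symbols*, which are random variables with values in $[q]$. A node in part $v$ is an assignment of values to $X_v$. Each outcome of all the symbols selects one node in every part, and we join these nodes into a clique.

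Any two roles will have a dependency worth at least one symbol. Thus there are about $q^r$ nodes, and $d\approx q^{r-1}$. A computer that handles a $q^{-r}$ fraction of the outcomes has a *budget* of $r$ symbols of information about them. We must show that, however this budget is spent, some pair $X_v\cup X_w$ still takes about $q^{2r-2}\approx d^2$ values. These values are distinct edges that the computer needs.

### 2.2 Dependencies with a threshold

Most dependencies come from *blocks*. A block is a random code of dimension $\ell+s-1$. A role holding $\ell$ coordinates and a role holding $s$ coordinates are then dependent, even if they have no coordinate in common. However, to learn something about all holders of $s$ coordinates at once, one must spend about $\ell$. This threshold prevents the computer from profitably spreading its budget over many roles.

The remaining dependencies come from *keys*. Each role has one key, which is a function of symbols held by certain other roles. We arrange that two roles can have the same key and no other dependency. Learning that key still leaves $q^{2r-2}$ values for the pair.

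### 2.3 High-level idea

Suppose that every pair takes polynomially fewer than $q^{2r-2}$ values. Using the thresholds, we show that nearly the whole budget must be spent on a particular set of $r-1$ symbols. For each of these symbols we find a pair of roles having it as their key, and then we find one further pair. Each of these $r$ pairs needs strictly more than one unit of the budget, and they cannot share it. This is a contradiction.

## 3 Building the roles

Set $c=20$, $t=40$, $\kappa=10(tc+1)$, and $\eta=1/(2\kappa)$. Choose an even $M$ with $t(1-1/t)^{\eta M/2}\le\eta/4$. Let $m$ be a sufficiently large multiple of $t$, let $p\in[m^3,2m^3]$ be prime, and set

$$a=m^2,\qquad U=tpa=\Theta(m^5),\qquad r=(3\kappa-7)U+1.$$

In Sections 3 and 5, asymptotic notation refers to $m\to\infty$. We ultimately fix one large $m$, independently of $q$.

Fix a projective plane of order $p$. Give each line $L$ a map $\chi_L\colon[M]\to[t]$, using the $t^M$ possible maps as evenly as possible.

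**Observation 4.** *Let $D\subseteq[M]$ with $|D|\ge\eta M/2$, and forbid at most $(1-\eta)p$ points. At least $\eta p^2/2$ lines avoid the forbidden points and satisfy $\chi_L(D)=[t]$.*

Indeed, at least $\eta p^2$ lines avoid the points. At most an $\eta/4$ fraction of the maps, and hence at most $\eta p^2/2$ lines, fail the second condition.

### 3.1 Blocks and gadgets

There are three *sectors* $g\in\mathbb Z_3$, each with four *layers* $e\in[4]$. Each sector has the following *gadgets*, which are families of blocks. Share sizes are rounded up to multiples of $a$.

| Gadget | Blocks indexed by | Large share | Small share |
|---|---|---|---|
| $G_{g,i}$, $i\in[t]$ | $\mathbb Z_{m+c}$ | $10U$ | $\kappa U/m$ |
| $T_{g,j}$, $j=1,2$ | $\mathbb Z_{m+t}\times[M]$ | $Um^{-j/4}$ | $\kappa U/(mM)$ |
| $T_{g,3}$ | $\mathbb Z_{m+t}\times[M]$ | $Um^{-3/4}$ | $U/(mM)$ |
| $P_{g,1}$ | points of the plane | $\kappa U/p$ | $\kappa U/p$ |
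| $P_{g,e}$, $e=2,3,4$ | points of the plane | $U/p$ | $U/p$ |

A block $\beta$ with large share size $\ell_\beta$ and small share size $s_\beta$ has *dimension* $N_\beta=\ell_\beta+s_\beta-1$. Each sector also has a *filler block* of dimension $5r$.

The $T$-gadgets separate the layers:

- In $T_{g,1}$, layer $1$ is *large* and layer $2$ is *small*.
- In $T_{g,2}$, layers $1,2$ are large and layers $3,4$ are small.
- In $T_{g,3}$, layer $3$ is large and layer $4$ is small.

Thus layer $e$ can be large only for $j\ge e$, and small only for $j<e$.

### 3.2 Bundles

There is a *bundle* $(g,i,A)$ for every sector $g$, every $i\in[t]$, and every $c$-element set $A\subseteq\mathbb Z_{m+c}$. It has a *label* $(e,b,L,I,J,z,y)$, where:

- $e\in[4]$, $b\in[t]$, and $L$ is a line;
- $I\subseteq\mathbb Z_{m+c}$ and $J\subseteq\mathbb Z_{m+t}$ each have size $m/t$ and are unions of at most two cyclic intervals;
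- $z\in\mathbb Z_{m+t}$, $y\in[M]$, and $\chi_L(y)=i$.

There are $O(m^{13})$ possible labels. We assign them so that the following holds.

**(L)** For all $g,i$ and every $C\subseteq\mathbb Z_{m+c}$ with $|C|\ge m/\log m$, each label allowed for $i$ occurs on at least $m^6$ bundles $(g,i,A)$ with $A\subseteq C$.

A random assignment works: each expected count is at least $m^{7-o(1)}$, and a Chernoff bound beats the $2^{O(m)}$ conditions.

The coordinates of blocks are called *pieces*. A bundle with the above label consists of the following pieces, which belong to no other bundle:

1. a large share in each block of $G_{g,i}$ indexed by $A$;
2. a small share in each block of $G_{g-1,b}$ indexed by $I$;
3. a large share in block $(z,y)$ of each $T_{g,j}$ where $e$ is large;
4. a small share in each block indexed by $J\times[M]$ of each $T_{g,j}$ where $e$ is small;
5. a $1/t$ fraction of a share in each block of $P_{g,e}$ on $L$;
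6. enough pieces of the filler block of sector $g$ to bring the total to $(r-1)/t$.

Items 1–5 use at most $(3\kappa-8+o(1))U/t$ pieces, so item 6 is possible.

All these amounts are multiples of $a$. Divide each bundle into *packets* of $a$ pieces, each within one block, and give every packet $m^6$ *check symbols*. A *symbol* is a piece or a check symbol. A check symbol is associated with the block and bundle of its packet, but is not one of their pieces.

### 3.3 Roles

For each $g$, choose a map $\Phi_g$ from the $t$-element subsets of $\mathbb Z_{m+t}$ to the symbols associated with bundles of sector $g-1$, with the following property.

**(K)** For every $C\subseteq\mathbb Z_{m+t}$ with $|C|\ge m/\log m$, the restriction of $\Phi_g$ to subsets of $C$ is surjective.

Again a random map works, since there are $O(m^{29})$ targets and each $C$ has $m^{40-o(1)}$ subsets of size $t$.

**Definition 5.** Consider a tuple $v=(g,e,\xi,A_1,\dots,A_t)$, where $\xi\subseteq\mathbb Z_{m+t}$ has size $t$. Its *key* is $\Phi_g(\xi)$. Let $(g-1,b,A)$ be the bundle of the key. We call $v$ a *role* if, for some line $L$, the bundles $(g,i,A_i)$ have labels $(e,b,L,I_i,J_i,z_i,y_i)$ such that

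- the sets $I_i$ partition $\mathbb Z_{m+c}\setminus A$;
- the sets $J_i$ partition $\mathbb Z_{m+t}\setminus\xi$;
- $\{z_1,\dots,z_t\}=\xi$.

The set $X_v$ consists of the key and the pieces of these $t$ bundles. In particular, $|X_v|=r$.

Let $k_0$ be the number of roles. Apart from its key and filler pieces, the role above holds exactly:

- large shares on $A_i$ in each $G_{g,i}$, and small shares outside $A$ in $G_{g-1,b}$;
- large shares at the indices $(z_i,y_i)$ in the $T$-gadgets of sector $g$ where $e$ is large, and small shares outside $\xi\times[M]$ in those where $e$ is small;
- one share at each point of $L$ in $P_{g,e}$.

Comparing this list with the blocks used by the bundle $(g-1,b,A)$ gives the following.

**Observation 6.** *The key is the only symbol that a role holds in the key's block.*

**Lemma 7.** *For any two roles, at least one of the following holds:*

1. *In some block, one holds a large share and the other a small share.*
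2. *They have the same key.*
3. *One holds the whole packet of the other's key.*

*Proof.* If the sector and layer agree, the two lines meet, which gives case 1.

If only the sector agrees, some $T$-gadget has one role large and the other small. Write $\xi$ and $\xi'$ for their respective sets. An element of $\xi\setminus\xi'$ gives case 1. If there is none, then $\xi=\xi'$ and case 2 holds.

Otherwise, the sectors are $g-1$ and $g$ for some $g$. Let $(g-1,b,A)$ be the bundle of the second role's key, and let $A_b$ be the first role's set in $G_{g-1,b}$. If $A_b\ne A$, we get case 1. If $A_b=A$, we get case 3. ∎

**Lemma 8.** *Fix $g,e,\xi$, a set $D\subseteq[M]$, a line $L$ with $\chi_L(D)=[t]$, and sets $C_i\subseteq\mathbb Z_{m+c}$ of size at least $m/\log m$. Forbid fewer than $m^6$ bundles. There is a role with these $g,e,\xi,L$ that has all $y_i\in D$, all $A_i\subseteq C_i$, and no forbidden bundle.*

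*Proof.* Both $\mathbb Z_{m+c}\setminus A$ and $\mathbb Z_{m+t}\setminus\xi$ consist of $t$ intervals, possibly empty, of total length $m$. We partition them as in the alias method [11]. Take a shortest interval, and complete it to size $m/t$ with an end segment of a longest one. This removes one interval and preserves the average length, so we can repeat.

This gives the sets $I_i$ and $J_i$. Enumerate $\xi$ as $z_1,\dots,z_t$, choose $y_i\in D$ with $\chi_L(y_i)=i$, and apply (L). ∎

## 4 From roles to graphs

In this section the roles are fixed and $q\to\infty$.

### 4.1 Random codes

**Lemma 9.** *Fix $N$ and a finite coordinate set $P$. For large $q$ there is a map $f\colon[q]^N\to[q]^P$ with the following property. For all disjoint nonempty sets $S_\nu\subseteq P$ and nonempty sets $E_\nu\subseteq[q]^{S_\nu}$,*

$$\bigl|\{x: f(x)|_{S_\nu}\in E_\nu\text{ for all }\nu\}\bigr|
\le \Bigl(q^N\prod_\nu\frac{|E_\nu|}{q^{|S_\nu|}}+\sum_\nu|E_\nu|\Bigr)\log^2q. \tag{1}$$

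*In particular, fixing $s\le N$ coordinates leaves at most $2q^{N-s}\log^2q$ values of $x$.*

*Proof.* Choose $f$ uniformly at random. The count is binomial, and its mean is the first term in the parentheses. If $\sum_\nu|E_\nu|=z$, a Chernoff bound gives failure probability at most $2^{-z\log^2q}$. There are $q^{O(z)}$ such choices of sets. Sum over $z\ge1$. ∎

Give each block $\beta$ a *source* $x_\beta\in[q]^{N_\beta}$, and compute its pieces from the source by a code from Lemma 9. Compute the check symbols of each packet by another such code, whose source is the packet and whose dimension is $a$. A *configuration* is a choice of all block sources.

The graph $H_q$ has a node for each role $v$ and each assignment in $[q]^{X_v}$. For every configuration, join its $k_0$ restrictions into a clique. For $k>k_0$, first add $k-k_0$ copies of one role. A uniformly random configuration defines our distribution on $k$-cliques.

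**Lemma 10.** *The graph $H_q$ has $kq^r$ nodes and maximum degree at most $2kq^{r-1}\log^2q$.*

*Proof.* Fix the values of $X_v$, and consider another part, with role $w$. We use Lemma 7.

In case 1, suppose that $v$ holds $s$ pieces of the block and $w$ holds $s'$. Since $N_\beta-s=s'-1$, the pieces of $w$ in this block have at most $2q^{s'-1}\log^2q$ values.

In cases 2 and 3, either a symbol of $X_w$ is determined, or a check symbol of a packet in $X_w$ is fixed. The latter leaves at most $2q^{a-1}\log^2q$ values for that packet.

Hence $X_w$ always has at most $2q^{r-1}\log^2q$ values. ∎

### 4.2 Passing to exponents

Let $\mathcal V$ be the set of all block sources and symbols. For a function $h$ on subsets of $\mathcal V$, write $h(S\mid Z)=h(S\cup Z)-h(Z)$.

**Lemma 11.** *Let $W_q$ be nonempty sets of configurations, along a sequence $q\to\infty$. After passing to a subsequence, there is a monotone submodular function $h$ with $h(\emptyset)=0$ such that:*

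1. *$|W_q|=q^{h(\mathcal V)+o(1)}$, and each $S\subseteq\mathcal V$ takes at least $q^{h(S)-o(1)}$ values on $W_q$.*
2. *Each symbol has $h\le1$, and $h(x_\beta)\le N_\beta$. If $Z$ determines $S$, then $h(S\mid Z)=0$.*
3. *Consider any of our codes, with source $x$ and dimension $N$, and any $Z\subseteq\mathcal V$. Disjoint coordinate sets $S_\nu$ satisfy*
$$\sum_\nu\bigl(|S_\nu|-h(S_\nu\mid Z)\bigr)\le N-h(x\mid Z)$$
*if either $\sum_\nu|S_\nu|\le N$, or $|S_\nu|<h(x\mid Z)$ for every $\nu$.*

*Proof.* An *$S$-fiber* is a class of configurations that agree on $S$. For each element of $W_q$, record the sizes of all its fibers in $W_q$, rounded down to powers of two. There are $q^{o(1)}$ records. Let $W^*$ consist of the elements with a most frequent record $(D_S)_S$.

The set $W^*$ has at most $|W_q|/D_S$ nonempty $S$-fibers. Repeatedly delete any $S$-fiber with fewer than $D_S|W^*|/(2^{|\mathcal V|+1}|W_q|)$ remaining elements. At most half of $W^*$ is deleted. In the remaining set $W'$, every nonempty $S$-fiber has size $D_Sq^{o(1)}$.

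Let $h(S)$ be the limit, along a subsequence, of the base-$q$ entropy of $S$ under the uniform distribution on $W'$. As the fibers have nearly equal sizes, $S$ takes $q^{h(S\mid Z)+o(1)}$ values on each nonempty $Z$-fiber of $W'$. This gives everything except part 3.

For part 3, fix one such fiber. In the first case put $S=\bigcup_\nu S_\nu$. The last statement of Lemma 9 gives $h(x\mid Z)\le h(S\mid Z)+N-|S|$, and subadditivity finishes the argument. In the second case, apply (1) with $E_\nu$ the set of values of $S_\nu$ on the fiber. We obtain

$$h(x\mid Z)\le\max\Bigl\{N-\sum_\nu\bigl(|S_\nu|-h(S_\nu\mid Z)\bigr),\ \max_\nu|S_\nu|\Bigr\}.$$

The second term is smaller than the left side, so the first term bounds it. ∎

## 5 Finding an expensive pair

This section proves the key lemma.

**Lemma 12.** *Let $h$ be as in Lemma 11, with $h(\mathcal V)\ge\sum_\beta N_\beta-r$. Then some two distinct roles satisfy $h(X_v\cup X_w)\ge2r-2$.*

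Throughout the section, assume for a contradiction that

$$h(X_v\cup X_w)<2r-2\quad\text{for all distinct roles }v,w. \tag{2}$$

### 5.1 Accounting for the budget

Order the blocks arbitrarily, and let $Z_\beta$ consist of the sources preceding $\beta$. The amount *spent* on $\beta$ is $\theta_\beta=N_\beta-h(x_\beta\mid Z_\beta)$. These amounts are nonnegative, and the chain rule gives $\sum_\beta\theta_\beta\le r$.

For a set $S$ of symbols, write $S_\beta$ for its part in block $\beta$, and define

$$u(S)=\sum_\beta\bigl(|S_\beta|-h(S_\beta\mid Z_\beta)\bigr).$$

Since $Z_\beta$ determines all symbols of earlier blocks, submodularity gives

$$h(S)\ge|S|-u(S). \tag{3}$$

A set of pieces of $\beta$ is *safe* if its size is less than $N_\beta-\theta_\beta$. Lemma 11 gives two rules.

- **(R1)** Disjoint sets of pieces of $\beta$ have total $u$-value at most $\theta_\beta$ if they are all safe, or if their total size is at most $N_\beta$.
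- **(R2)** A piece or check symbol $\gamma$ of a packet $\sigma$ has $u(\{\gamma\})\le u(\sigma)$. If $u(\sigma)<a-2$, then disjoint pairs of check symbols of $\sigma$ have total $u$-value at most $a$.

Call a gadget block *warm* if $\theta_\beta\ge(1-\eta)s_\beta$, and *hot* if $\theta_\beta\ge(1-\eta)\ell_\beta$. For large $m$, the following sets are safe:

- at most $\ell_\beta$ pieces of a block that is not warm;
- at most $2s_\beta$ pieces of a $G$- or $T$-block that is not hot, since there $s_\beta=o(\ell_\beta)$;
- at most $2r$ pieces of a filler block.

### 5.2 Open layers

**Definition 13.** Layer $e$ of sector $g$ is *open* if:

1. each $G_{g,i}$ has at least $\eta m$ blocks that are not warm;
2. at least $\eta mM$ indices $(z,y)$ are warm in none of the gadgets $T_{g,j}$ where $e$ is large;
3. the gadgets $T_{g,j}$ where $e$ is small have no hot block;
4. $P_{g,e}$ has at most $(1-\eta)p$ warm blocks.

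**Lemma 14.** *Suppose that sector $g$ has an open layer. If a $c$-element set $A$ contains the indices of all hot blocks of $G_{g-1,b}$, then every packet $\sigma$ of the bundle $(g-1,b,A)$ has $u(\sigma)\ge a-2$. Moreover, every $G_{g-1,b}$ has at least $c$ hot blocks.*

*Proof.* Suppose that $u(\sigma)<a-2$. We construct $3r$ pairs of roles in the open layer $e$.

By condition 2, at least $\eta m/3$ values of $z$ have at least $\eta M/2$ suitable values of $y$. Pigeonholing over the subsets of $[M]$ gives a product $C\times D$ of suitable indices with $|C|=\Omega(m)$ and $|D|\ge\eta M/2$.

Observation 4 gives at least $\eta p^2/2$ lines that avoid the warm blocks of $P_{g,e}$ and satisfy $\chi_L(D)=[t]$. Counting incidences, at least $\eta p^2/2-(p+1)\ge3r$ points lie on two of these lines. Choose $3r$ such points $\beta_\nu$, and two such lines through each.

Use (K) and Lemma 8 to choose roles $v_\nu,w_\nu$ with these lines, as follows.

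- Their sets $\xi$ lie in opposite halves of $C$, and their indices $y_i$ lie in $D$.
- For each $i$, their sets $A_i$ lie in opposite halves of the non-warm blocks of $G_{g,i}$.
- All $6r$ keys are distinct check symbols of $\sigma$, and no bundle is used twice.

The last requirement can be met because $6rt<m^6$.

The sets $S^\nu=X_{v_\nu}\cup X_{w_\nu}$ are disjoint and have size $2r$. By Observation 6, in the block of $\sigma$ they contain only keys. By (R2), these contribute at most $a$ to $\sum_\nu u(S^\nu)$.

In block $\beta_\nu$, the set $S^\nu$ has $N_{\beta_\nu}+1$ pieces. Removing one and applying (R1) bounds their contribution by $\theta_{\beta_\nu}+1$. As the points are distinct, these contributions sum to at most $4r$.

Every remaining part of every $S^\nu$ is safe. In particular, its small shares in $G_{g-1,b}$ lie outside $A$, and so avoid the hot blocks. By (R1), these parts contribute at most $r$.

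Thus $\sum_\nu u(S^\nu)\le5r+a<6r$. Some pair has $u(S^\nu)<2$, and (3) contradicts (2). This proves the first claim.

If $G_{g-1,b}$ had fewer than $c$ hot blocks, we could extend their indices to a set $A$ of size $c$. The first claim and (R1) would give $\theta_\beta\ge(1-2/a)\ell_\beta$ on every block indexed by $A$. All $c$ of them would be hot, a contradiction. ∎

**Lemma 15.** *There is a sector $g$ whose first layer is open and for which each $G_{g-1,i}$ has exactly $c$ hot blocks.*

*Proof.* Charge sector $g$ the amount $s_\beta$ for each warm block in $G_{g,1},\dots,G_{g,t}$, $T_{g,1}$, $T_{g,2}$, and $P_{g,1}$. Also charge it $10U$ for each hot block in $G_{g-1,1},\dots,G_{g-1,t}$.

Only the $O(1)$ hot $G$-blocks are charged twice, and their warm charges total $O(U/m)$. The sum of all charges is therefore at most

$$\frac{r+O(U/m)}{1-\eta}\le3(\kappa-1)U.$$

Choose a sector $g$ charged at most $(\kappa-1)U=(1-2\eta)\kappa U$. The share sizes show that its first layer is open. The gadgets $G_{g-1,i}$ have fewer than $\kappa/10=tc+1$ hot blocks in total, and Lemma 14 gives at least $c$ in each. ∎

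### 5.3 Locating almost all of the budget

Fix this sector $g$. Let $A_i^*$ index the hot blocks of $G_{g-1,i}$, and let $Y$ be the set of pieces of the $t$ bundles $(g-1,i,A_i^*)$. Then $|Y|=r-1$. Define the *excess*

$$\Delta=\sum_\beta\max\{0,\theta_\beta-|Y_\beta|\}.$$

Call a block *overfull* if $|Y_\beta|>N_\beta$.

**Lemma 16.** *The labels of these $t$ bundles all have the same layer and the same line. No block is overfull, and $\Delta=O(U/m^2)$.*

*Proof.* By Lemma 14 and (R1), every block that is not overfull has $\theta_\beta\ge(1-2/a)|Y_\beta|$. Hence

$$\Delta\le1+\frac{2r}{a}+\sum_{\beta\text{ overfull}}|Y_\beta|. \tag{4}$$

In a $G$-block, $Y$ has at most one large share or at most $t$ small shares. In a $P$-block it has at most one share. In a $T$-block where it has no large share, it has at most $t$ small shares. Filler blocks have dimension $5r$. Thus only a $T$-block containing a large share of $Y$ can be overfull.

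Let $e$ be the smallest layer in the $t$ labels. Large shares of $Y$ occur in $T_{g-1,j}$ only for $j\ge e$. So (4) gives $\Delta=O(Um^{-e/4})$.

Suppose that the labels disagree on the layer or on the line. We check that layer $e$ of sector $g-1$ is open.

1. The set $Y$ meets only $c$ blocks of $G_{g-1,i}$. Any other warm block uses $\Omega(U/m)$ excess, so there are $o(m)$ of them.
2. A bundle labeled $e$ has no small shares in the $T$-gadgets where $e$ is large. The sets $J$ of the other bundles cover at most $m-m/t$ elements. Hence at least $mM/t-t$ indices carry no piece of $Y$ in these gadgets. The excess can make only $o(m)$ of them warm, and $1/t>\eta$.
3. If $e$ is small in $T_{g-1,j}$, then $j<e$. Every block there has $\theta_\beta\le O(U/m)+\Delta=o(Um^{-j/4})$, so none is hot.
4. In all but at most one block of $P_{g-1,e}$, the set $Y$ has at most a $1-1/t$ fraction of a share. Making such a block warm uses $\Omega(U/p)$ excess, so $o(p)$ blocks are warm.

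Lemma 14 now gives a hot block in $G_{g-2,1}$. But every block there has $\theta_\beta\le O(U/m)+\Delta=o(U)$, a contradiction.

So the labels agree on $e$ and $L$. No $T$-gadget then contains both large and small shares of $Y$. Its large shares lie in distinct blocks, because $\chi_L(y_i)=i$. No block is overfull, and (4) gives $\Delta=O(U/m^2)$. ∎

### 5.4 Spending the last unit

*Proof of Lemma 12.* Lemma 16 has three consequences:

- a $G$- or $T$-block disjoint from $Y$ is not warm;
- a $P$-gadget disjoint from $Y$ has $o(p)$ warm blocks;
- no block of any $G_{g-2,i}$ is hot.

We choose $r$ pairs of roles. Within a pair, the roles have the same sector and the same $\xi$, and hence the same key. Their layers are either $1,2$ or $3,4$.

For each piece $\gamma\in Y$, take a pair in layers $3,4$ of sector $g$ with key $\gamma$, using (K). This gives $r-1$ pairs.

The last pair lies in sector $g-1$. Let $e$ be the common layer in the labels of the bundles of $Y$, and let $z_i,J_i$ be the entries of these labels.

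- If $e\le2$, use layers $3,4$ and a set $\xi$ containing all the $z_i$.
- If $e\ge3$, use layers $1,2$ and a set $\xi$ disjoint from $\bigcup_iJ_i$. Such a set exists because the union has at most $m$ of the $m+t$ elements.

In either case the pair's shares in the $T$- and $P$-gadgets avoid all blocks that meet $Y$.

Complete these choices by Observation 4 and Lemma 8. Use lines that avoid warm blocks, and use no bundle twice. Within each pair, take the indices $y_i$ from opposite halves of $[M]$, and the sets $A_i$ from opposite halves of $\mathbb Z_{m+c}\setminus A_i^*$. In particular, no bundle of $Y$ is used. In any gadget block, the bundles of a pair now contribute at most one share, or two small shares of a $G$- or $T$-block.

Let $S^1,\dots,S^r$ be the symbol sets of the pairs. They are disjoint and have size $2r-1$. In the last set, replace the key by its whole packet $\sigma$. By Observation 6 and (R2), this does not decrease its $u$-value. The packet belongs to a bundle of sector $g-2$, so we now have disjoint sets consisting only of pieces.

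We claim that (R1) applies to them in every block.

- In a filler block, all the sets are safe.
- In a block of $G_{g-2,i}$, each set contains at most a single key, the packet $\sigma$, or two small shares. The block is not hot, so the sets are safe.
- In any other block meeting $Y$, the sets contain only pieces of $Y$, and the block is not overfull.
- In any remaining block that is not warm, all the sets are safe.
- Any remaining warm block is a $P$-block in which the chosen roles have no share. It contains at most the packet $\sigma$, and $a\le N_\beta$.

It follows that the original sets satisfy

$$\sum_{\nu=1}^r u(S^\nu)\le\sum_\beta\theta_\beta\le r.$$

Some pair has $u(S^\nu)\le1$. By (3), it has $h(S^\nu)\ge2r-2$, contradicting (2). ∎

## 6 Handling 4-cliques

For the upper bound we combine heavy-edge counting, as in the cluster lemma of [5], with a randomized form of the node partitioning of [3].

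**Lemma 17.** *In a graph of maximum degree $d$, there are $O(n\log n)$ sets of $O(d^{24/13})$ edges such that every $4$-clique is contained in one of them.*

*Proof.* Let $\operatorname{co}(x,w)$ be the number of common neighbors of $x$ and $w$. Call them *close* if $\operatorname{co}(x,w)\ge d^{7/13}$. Since $\sum_x\operatorname{co}(x,w)\le d^2$, at most $d^{19/13}$ nodes are close to any $w$.

An ordered triangle $(x,y,z)$ is *good* if at least $d^{10/13}$ common neighbors of $y,z$ are close to $x$, and *bad* otherwise. There are at most $2nd^{23/13}$ ordered triangles with $\operatorname{co}(y,z)<2d^{10/13}$. For every other bad triangle, at least $d^{10/13}$ common neighbors $w$ of $y,z$ are not close to $x$. The number of these quadruples is at most

$$\sum_{x,w\text{ not close}}\operatorname{co}(x,w)^2\le nd^{33/13}.$$

So there are at most $3nd^{23/13}$ bad triangles.

*Cliques with a good triangle.* For each node $w$, independently sample node sets $S$ and $S'$ at rates $d^{-1/13}$ and $d^{-4/13}$. Write $N(w)$ for the neighborhood of $w$. Take the edges inside $N(w)\cap S$, the edges between $N(w)\cap S$ and $S'$, and the edges inside $S'$ with an endpoint close to $w$. The expected size is $O(d^{24/13})$.

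Consider a clique $\{x,y,z,x'\}$ with $(x,y,z)$ good. For at least $d^{10/13}$ choices of $w$, it is covered whenever $y,z\in S$ and $x,x'\in S'$. This event has probability $d^{-10/13}$.

*Cliques with no good triangle.* Let $F_x$ consist of the edges $yz$ with $(x,y,z)$ bad, and put $\lambda_x=\lceil|F_x|/d^{23/13}\rceil$. Then $\sum_x\lambda_x\le4n$ and $\lambda_x\le2d^{3/13}$. Make $\lambda_x$ independent node samples at rate $\lambda_x^{-1/3}$. For each, take all edges at $x$ and the edges of $F_x$ inside the sample. The expected size is $O(d^{23/13}\lambda_x^{1/3})=O(d^{24/13})$.

A clique containing $x$ and no good triangle is covered whenever its other three nodes are sampled. This event has probability $1/\lambda_x$.

In both constructions, conditioning on the covering event adds only $O(d)$ to the expected size. By Markov's inequality, we may discard all sets larger than a suitable constant times $d^{24/13}$ and still cover each clique with constant probability. Repeat $O(\log n)$ times and take a union bound. ∎

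## 7 Putting things together

*Proof of Theorem 2.* Given $d$, use $H_q$ for the largest $q$ with $2kq^{r-1}\log^2q\le d$. Then $d=q^{r-1+o(1)}$ and $n_0=kq^r\le d^2$, and Lemma 10 bounds the degree.

Suppose that no $\delta$ works. Along a sequence $d\to\infty$, there are then sets of at most $d^{2-\varepsilon}$ edges that contain the cliques of at least a $q^{-r-o(1)}$ fraction of all configurations. Apply Lemma 11 to these sets of configurations. It gives $h(\mathcal V)\ge\sum_\beta N_\beta-r$.

For distinct roles $v,w$, different values of $X_v\cup X_w$ give different edges. Therefore

$$h(X_v\cup X_w)\le(2-\varepsilon)(r-1)<2r-2,$$

contradicting Lemma 12. ∎

*Proof of Theorem 1.* The support consists of $\lfloor n/n_0\rfloor$ copies of the graph from Theorem 2, padded with isolated nodes. Color each edge blue independently with probability $\rho=1/(100k^2)$. Fix the algorithm's random bits so that it succeeds with probability at least $2/3$ on this distribution.

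Suppose that everything a computer receives can be described by $B$ bits. It then has at most $2^{B+d}$ possible outputs. A fixed output whose cliques use more than $s$ edges is entirely red with probability at most $2^{-\rho s}$. Set

$$s=\bigl\lceil(B+d+\log_2(10n))/\rho\bigr\rceil.$$

With probability at least $9/10$, no computer produces an entirely red output using more than $s$ edges.

In each copy, the cliques that are not red have expected total probability at most $1/200$. By Markov's inequality, with probability at least $9/10$ their average over the copies is at most $1/20$. In that event, at least half of the copies have red cliques of total probability at least $1/2$.

Choose an input for which both events hold and the algorithm succeeds. Among those at least $n/(4n_0)$ copies, there is one in which the computers' output edge sets have total size at most $4n_0s$. Each has size at most $s$, so they can be merged into at most $4n_0+1$ sets of size at most $2s$.

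These sets contain all red cliques of the copy. If $2s\le d^{2-\varepsilon}$, Theorem 2 gives $1/2\le5d^{-\delta}$, which is false for large $d$. Since $\log_2n\le d$ and $\varepsilon<1$, we conclude that $B=\Omega(d^{2-\varepsilon})$.

For an algorithm with $T$ rounds, we have $B=O(T\log n)$ in the low-bandwidth model and $B=O(Td\log n)$ in CONGEST. Both bounds follow. ∎

*Proof of Theorem 3.* Precompute the sets of Lemma 17 from the support, and assign $O(\log n)$ of them to each computer. Broadcast each edge's color from one endpoint to the computers that need it, doubling the number of informed computers in each of $O(\log n)$ phases.

In one phase, each computer sends and receives $O(d^{24/13}\log n)$ messages. Their endpoints are known in advance, so an edge coloring of the bipartite message multigraph schedules them in that many rounds. Finally, each computer lists the red $4$-cliques in its sets. ∎
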